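\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\area}{Area}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{length}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Outer Approximation Methods for Variational Inequalities\\ Which Are Strongly Monotone Only in the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
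We consider the outer approximation method for a variational inequality in a real Hilbert space, where the feasible set is accessed through a sequence of cutters. Gibali, Reich and Zalas proved that this method converges in norm when the governing operator $F$ is Lipschitz continuous and strongly monotone. We show that the strong monotonicity inequality need only hold on average over circles, provided that $F$ is of class $(S)_+$, which is automatic in finite dimension. Such an operator need not be monotone, quasimonotone or a gradient, and the problem may have several isolated solutions and no Minty solution. Nevertheless, every bounded sequence generated by the unmodified method converges in norm to a solution if there are at most countably many solutions. If $F$ is differentiable, it approaches the solution set however large that set is. We also weaken the regularity required of the cutters. An example shows that circles cannot be replaced by spheres.

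\medskip\noindent\textbf{AMS Subject Classification:} 47H09; 47J20; 47J25; 37C10; 65K15.
\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, $C\subseteq\HH$ is nonempty, closed and convex, and $F\colon\HH\to\HH$ is $L$-Lipschitz continuous. The \textit{variational inequality} VI($F$, $C$) asks for a point $x^*\in C$ such that
\begin{equation}\label{eq:VI}
\ip{Fx^*}{z-x^*}\geq0\quad\text{for all }z\in C.
\end{equation}
We denote its solution set, which is closed, by $S$.

The gradient projection method $x^{k+1}=P_C(x^k-\lambda_kFx^k)$ requires a projection onto $C$ at every step. Fukushima \cite{Fuk} proposed to project instead onto a half-space containing $C$. When the half-spaces are produced by cutters $T_k$ with $C\subseteq\fix T_k$, one obtains the \textit{outer approximation method}
\begin{equation}\label{eq:OAM}
x^0\in\HH;\qquad x^{k+1}:=R_k(x^k-\lambda_kFx^k),\qquad R_k:=\id+\alpha_k(P_{H_k}-\id),
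\end{equation}
where $\alpha_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1]$ and
\begin{equation}\label{eq:Hk}
H_k:=\{z\in\HH\mid\ip{z-T_kx^k}{x^k-T_kx^k}\leq0\}.
\end{equation}
We write $r_k:=\|T_kx^k-x^k\|$.

Gibali, Reich and Zalas \cite[Theorem 3.1]{GRZ} proved that $\{x^k\}$ converges in norm to the unique solution if $F$ is strongly monotone, $\lambda_k\to0$, $\sum_k\lambda_k=\infty$, and there is an integer $s\ge1$ such that, along every subsequence $\{n_j\}$,
\begin{equation}\label{eq:oldreg}
\sum_{l=0}^{s-1}r_{n_j-l}\to0\quad\Longrightarrow\quad d(x^{n_j},C)\to0.
\end{equation}
Cegielski \textit{et al.} \cite{CGRZ} applied this theorem to split feasibility constraints. For the closely related hybrid steepest descent method and $s=1$, condition \eqref{eq:oldreg} can be relaxed to weak regularity of the sequence of operators; see Aoyama and Kohsaka \cite{AK}, Cegielski \cite{Ceg15}, and Cegielski, Reich and Zalas \cite[Section 6.2]{CRZ}. Strong monotonicity is retained in all of these results.

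Weaker forms of monotonicity have also been studied. Ogura and Yamada \cite{OY}, in finite dimension, and Bello Cruz and Iusem \cite{BI} treated paramonotone operators. Recently, D\'iaz Mill\'an \cite{DM} obtained norm convergence of a different half-space method for maximal monotone operators, using a Slater point and an oracle for the Minty gap. Projection methods for nonmonotone problems usually assume that $F$ is a gradient, or that there is a \textit{Minty solution}, that is, a point $y\in C$ with $\ip{Fx}{x-y}\geq0$ for all $x\in C$ \cite{YH}, or a weak version of such a point \cite{DDJ}. The convergence proof then rests on the potential or on the distance to $y$.

Here we prove convergence of \eqref{eq:OAM} in a setting where neither is available. Strong monotonicity means that $\ip{F(x+h)-Fx}{h}\geq\alpha\|h\|^2$ for all $x$ and $h$. We require this only after averaging over $h$ in an arbitrary circle centered at the origin. In $\mathbb R^2$, for instance, this says that $\operatorname{div}F\geq2\alpha$. Our main result, Theorem \ref{th:main}, contains the norm convergence theorem of \cite{GRZ} as a special case. It also replaces \eqref{eq:oldreg} by a condition on weak cluster points which involves no fixed $s$. We have not found its conclusion in the literature even for the gradient projection method in $\mathbb R^3$. It is not comparable with the results for merely monotone operators cited above.

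Two ideas come from dynamical systems. The first is that our condition makes the associated flow contract area. For $C^1$ differential equations in $\mathbb R^n$, this is the hypothesis of Smith's extension of Bendixson's criterion \cite{Smi}; see also Li and Muldowney \cite{LM}. The second is to compare an iteration having vanishing steps with a flow and to exploit chain recurrence, as in Bena\"im and Hirsch \cite{BH}. Area-decreasing flows in the plane are treated from this point of view in \cite[Section 6]{Ben}. These results do not apply here. The arguments of \cite{Smi,LM} use Pugh's closing lemma, and those of \cite{Ben} use planar topology. Our flow is the projected dynamical system of Dupuis and Nagurney \cite{DN}, which has a discontinuous right-hand side, is not reversible, and acts here in a space of any dimension. We use instead an estimate for closed chains of trajectories (Lemma \ref{lem:cycle}), together with a compactness lemma for the iterates which needs no monotonicity (Lemma \ref{lem:compact}).

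Section \ref{sec:pre} introduces the operators and the flow. The main theorem is stated and proved in Section \ref{sec:main}, and applied to common fixed point constraints in Section \ref{sec:cfp}. The examples in Section \ref{sec:ex} show its scope and its limits.

\section{Preliminaries}\label{sec:pre}

We denote by $P_C$ the metric projection onto $C$, by $d(\cdot,C)$ the distance to $C$, and by $\rightharpoonup$ weak convergence. Finite sets are regarded as countable.

\subsection{Cutters and regular operators}

\begin{definition}
An operator $U\colon\HH\to\HH$ with $\fix U\neq\emptyset$ is called
\begin{itemize}
\item a \textit{cutter} if $\ip{z-Ux}{x-Ux}\leq0$ for all $x\in\HH$ and $z\in\fix U$;
\item \textit{$\rho$-strongly quasi-nonexpansive} if $\|Ux-z\|^2\leq\|x-z\|^2-\rho\|Ux-x\|^2$ for all such $x$ and $z$;
\item \textit{weakly regular} if $y^j\rightharpoonup y$ and $Uy^j-y^j\to0$ imply that $y\in\fix U$.
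\end{itemize}
\end{definition}

If $U$ is a cutter, $z\in\fix U$ and $a\in[0,2]$, then the definition gives
\begin{gather}
\|Ux-x\|^2\leq\ip{x-Ux}{x-z},\label{eq:cut1}\\
\|x+a(Ux-x)-z\|^2\leq\|x-z\|^2-a(2-a)\|Ux-x\|^2.\label{eq:cut2}
\end{gather}
Metric projections are weakly regular cutters. So are subgradient projections of convex functions which are Lipschitz continuous on bounded sets and have a nonempty zero sublevel set; see \cite{Ceg12}.

\subsection{Strong monotonicity in the mean}

\begin{definition}\label{def:mean}
We call $F$
\begin{enumerate}[(i)]
\item \textit{$\alpha$-strongly monotone in the mean}, where $\alpha>0$, if for all $x\in\HH$, $r>0$ and orthonormal $e_1,e_2\in\HH$,
\begin{equation}\label{eq:mean}
\frac1{2\pi}\int_0^{2\pi}\ip{F(x+h_\theta)-Fx}{h_\theta}\,d\theta\geq\alpha r^2,\qquad h_\theta:=r(e_1\cos\theta+e_2\sin\theta);
\end{equation}
\item \textit{of class $(S)_+$} (Browder \cite{Bro}) if $y^j\rightharpoonup y$ and $\limsup_j\ip{Fy^j}{y^j-y}\leq0$ imply that $y^j\to y$;
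\item \textit{coercive} if $\liminf_{\|x\|\to\infty}\ip{Fx}{x}/\|x\|^2>0$.
\end{enumerate}
\end{definition}

An $\alpha$-strongly monotone operator has all three properties. Each of them is preserved when a constant vector is subtracted from $F$, and (ii) always holds if $\dim\HH<\infty$.

Suppose that $F(x+h)=Fx+Ah+o(\|h\|)$ for $h\in\operatorname{span}\{e_1,e_2\}$, where $A$ is linear. Dividing \eqref{eq:mean} by $r^2$ and letting $r\to0$, we obtain
\begin{equation}\label{eq:trace}
\ip{Ae_1}{e_1}+\ip{Ae_2}{e_2}\geq2\alpha.
\end{equation}
Conversely, by the divergence theorem, \eqref{eq:mean} holds if \eqref{eq:trace} holds almost everywhere on every plane. Thus, for differentiable $F$ on $\mathbb R^n$, the average of the two smallest eigenvalues of the symmetric part of $F'(x)$ must be at least $\alpha$. The smallest one may be negative, and its eigenvector may vary with $x$. For gradients this is a uniform version of $2$-plurisubharmonicity in the sense of Harvey and Lawson \cite{HL}.

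\begin{example}
In a game with two players, scalar strategies and $C^2$ costs $f_1,f_2$, one takes $F=(\partial_1f_1,\partial_2f_2)$. Condition \eqref{eq:mean} holds whenever each $f_i$ is $\alpha$-strongly convex in the $i$th variable. Unlike monotonicity, it does not restrict the mixed derivatives.
\end{example}

\begin{example}\label{ex:garding}
Let $\mathcal K$ be a compact, self-adjoint and positive semidefinite operator whose two largest eigenvalues, counted with multiplicity, are $\kappa_1\geq\kappa_2$. Suppose that $\kappa_1+\kappa_2<2\mu$ and
\begin{equation}\label{eq:garding}
\ip{Fx-Fy}{x-y}\geq\mu\|x-y\|^2-\ip{\mathcal K(x-y)}{x-y}\quad\text{for all }x,y\in\HH.
\end{equation}
Since $\ip{\mathcal Ke_1}{e_1}+\ip{\mathcal Ke_2}{e_2}\leq\kappa_1+\kappa_2$ for orthonormal $e_1,e_2$, condition \eqref{eq:mean} holds with $\alpha=\mu-(\kappa_1+\kappa_2)/2$. Since $\mathcal K$ is compact, $F$ is of class $(S)_+$. To deduce strong monotonicity from \eqref{eq:garding}, one would need $\kappa_1<\mu$.
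\end{example}

\subsection{Projected dynamical system}

\begin{theorem}\label{th:flow}
For each $x\in C$ there is a unique locally Lipschitz curve $\xi\colon[0,\infty)\to C$ with $\xi(0)=x$ such that, for almost every $t$,
\begin{equation}\label{eq:flow}
\ip{\xi'(t)+F\xi(t)}{z-\xi(t)}\geq0\quad\text{for all }z\in C.
\end{equation}
The maps $\varphi_tx:=\xi(t)$ satisfy $\varphi_{t+s}=\varphi_t\varphi_s$ and $\|\varphi_tx-\varphi_ty\|\leq e^{Lt}\|x-y\|$.
\end{theorem}

\begin{proof}
Apply \cite[Theorem 3.17]{Bre} to the maximal monotone operator $F+L\id+N_C$, where $N_C$ is the normal cone operator. The last estimate follows from \eqref{eq:flow} and Gronwall's lemma.
\end{proof}

We call $\xi$ the \textit{trajectory} of $x$. Points of $S$ have constant trajectories. Conversely, if $\xi$ is constant near $t=0$, then $x\in S$. Taking $z=\xi(t\pm h)$ in \eqref{eq:flow}, dividing by $h$ and letting $h\downarrow0$, we get
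\begin{equation}\label{eq:energy}
\|\xi'(t)\|^2=-\ip{F\xi(t)}{\xi'(t)}\quad\text{for almost every }t.
\end{equation}
In particular, $\|\xi'\|\leq\|F\xi\|$. Hence $\xi$ and $\xi'$ are uniformly bounded when $x$ and $t$ range over bounded sets.

The next lemma compares a discrete sequence with a trajectory. It requires no relation between the distances to $C$ and the step sizes, only that both be small.

\begin{lemma}\label{lem:shadow}
For all $R,\tau>0$ there is a constant $K$ with the following property. Let $\eta\in(0,1]$, $\mu_0,\ldots,\mu_{N-1}\in[0,\eta]$, $t_n:=\sum_{i<n}\mu_i$ and $t_N\leq\tau$. Let $y^0,\ldots,y^N$ satisfy $\|y^n\|\leq R$, $d(y^n,C)\leq\eta$ and
\begin{equation}\label{eq:fejer}
\|y^{n+1}-z\|\leq\|y^n-\mu_nFy^n-z\|\quad\text{for all }z\in C\text{ and }n<N.
\end{equation}
Then $\|y^N-\varphi_{t_N}x\|^2\leq K(\|y^0-x\|^2+\eta)$ for every $x\in C$ with $\|x\|\leq R$.
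\end{lemma}

\begin{proof}
The constants implied by $O(\cdot)$ depend only on $F$, $C$, $R$ and $\tau$. Put $\xi(t):=\varphi_tx$ and $v^n:=y^n-\xi(t_n)$. By \eqref{eq:fejer} with $z=P_Cy^n$, we have $\|y^{n+1}-y^n\|=O(\eta)$. By \eqref{eq:fejer} with $z=\xi(t_n)$,
\[
\|y^{n+1}-\xi(t_n)\|^2\leq\|v^n\|^2-2\mu_n\ip{Fy^n}{v^n}+O(\mu_n^2).
\]
By \eqref{eq:flow} with $z=P_Cy^{n+1}$, for almost every $t\in[t_n,t_{n+1}]$,
\[
\frac d{dt}\|y^{n+1}-\xi(t)\|^2\leq2\ip{F\xi(t)}{y^{n+1}-\xi(t)}+O(\eta)=2\ip{F\xi(t_n)}{v^n}+O(\eta).
\]
Integrating and adding, we obtain $\|v^{n+1}\|^2\leq(1+2L\mu_n)\|v^n\|^2+O(\mu_n\eta)$. Therefore $\|v^N\|^2\leq e^{2L\tau}(\|v^0\|^2+O(\eta))$.
\end{proof}

\begin{corollary}\label{cor:product}
Let $G_h:=P_C(\id-hF)$ and $t\geq0$. Then $(G_{t/N})^N\to\varphi_t$ as $N\to\infty$, uniformly on bounded subsets of $C$.
\end{corollary}

\begin{proof}
Let $h=t/N$. The points $y^n:=(G_h)^nx$ belong to $C$, satisfy \eqref{eq:fejer} with $\mu_n=h$, and obey $\|y^{n+1}-x\|\leq(1+hL)\|y^n-x\|+h\|Fx\|$. Thus $\|y^n-x\|\leq te^{Lt}\|Fx\|$ for $n\leq N$, and Lemma \ref{lem:shadow} applies.
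\end{proof}

\section{Outer approximation method}\label{sec:main}

\begin{theorem}\label{th:main}
Let $F\colon\HH\to\HH$ be $L$-Lipschitz continuous, $\alpha$-strongly monotone in the mean and of class $(S)_+$. Let $T_k$ be cutters with $C\subseteq\fix T_k$, and let $\lambda_k\geq0$ satisfy $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. Let $\{x^k\}$ be generated by \eqref{eq:OAM}--\eqref{eq:Hk}, and assume that, for every subsequence $\{n_j\}$,
\begin{equation}\label{eq:reg}
\left.\begin{array}{l}x^{n_j}\rightharpoonup y\\ r_{n_j-l}\to0\ \text{ for each fixed }l=0,1,2,\ldots\end{array}\right\}\quad\Longrightarrow\quad y\in C.
\end{equation}
If $F$ is coercive, then $\{x^k\}$ is bounded. Whenever $\{x^k\}$ is bounded, the following hold:
\begin{enumerate}[(i)]
\item The sequence $\{x^k\}$ is relatively compact in norm. Its set $\Lambda$ of cluster points is a connected subset of $C$ and contains a solution of VI($F$, $C$).
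\item If $F$ is Fr\'echet differentiable at all but countably many points of $S$, then $\Lambda\subseteq S$, and hence $d(x^k,S)\to0$.
\item If $S$ is countable, then $\{x^k\}$ converges in norm to a solution of VI($F$, $C$).
\end{enumerate}
\end{theorem}

We prove the theorem in Subsections \ref{sec:area} and \ref{sec:conv}, after commenting on its hypotheses.

If $F$ is strongly monotone, then it has the three properties in Definition \ref{def:mean} and $S$ is a singleton. Moreover, \eqref{eq:oldreg} implies \eqref{eq:reg}, because $d(\cdot,C)$ is weakly lower semicontinuous. Thus part (iii), which assumes no differentiability, contains the norm convergence assertion of \cite[Theorem 3.1]{GRZ}. Condition \eqref{eq:reg} is verified for the usual algorithmic operators in Section \ref{sec:cfp}.

In the following two situations $S$ is countable for almost every right-hand side, whatever the set $C$.

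\begin{corollary}\label{cor:generic}
Let $F$ be Lipschitz continuous and coercive, and assume that either
\begin{enumerate}[(a)]
\item $\HH=\mathbb R^n$, $F$ is strongly monotone in the mean, and $V:=\mathbb R^n$; or
\item $F$ is as in Example \ref{ex:garding} and $V:=\mathbb Re$, where $\mathcal Ke=\kappa_1e$ and $\|e\|=1$.
\end{enumerate}
Then the following holds for Lebesgue almost every $b\in V$. Every sequence generated by \eqref{eq:OAM}--\eqref{eq:Hk} for the operator $F-b$, with cutters and step sizes as in Theorem \ref{th:main} and satisfying \eqref{eq:reg}, converges in norm to a solution of VI($F-b$, $C$).
\end{corollary}

\begin{proof}
If $\Phi\colon\mathbb R^m\to\mathbb R^m$ is Lipschitz, then the area formula \cite{EG} gives $\int\#(B\cap\Phi^{-1}(b))\,db=\int_B|\det\Phi'|<\infty$ for every ball $B$. Hence almost every level set of $\Phi$ is countable.

In case (a), let $\Phi(w):=FP_Cw+w-P_Cw$. If $x$ solves VI($F-b$, $C$), then $w:=x-Fx+b$ satisfies $P_Cw=x$ and $\Phi(w)=b$.

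In case (b), the operator $\tilde F:=F+\kappa_1\ip e\cdot e$ is $(\mu-\kappa_2)$-strongly monotone, and $\mu>\kappa_2$. Hence the unique solution $x(q)$ of VI($\tilde F-qe$, $C$) is a Lipschitz function of $q\in\mathbb R$. Let $\Phi(q):=q-\kappa_1\ip e{x(q)}$. If $x$ solves VI($F-\beta e$, $C$), then $q:=\beta+\kappa_1\ip ex$ satisfies $x(q)=x$ and $\Phi(q)=\beta$.

In both cases Theorem \ref{th:main}(iii) applies for almost every $b$.
\end{proof}

\subsection{Contraction of area}\label{sec:area}

In this subsection $F$ is $L$-Lipschitz continuous and $\alpha$-strongly monotone in the mean. Increasing $L$ if necessary, we assume that $\alpha\leq L$. For a Lipschitz path $\gamma$ and a Lipschitz operator $W\colon\HH\to\HH$, we write
\[
\int_\gamma W:=\int\ip{W\gamma(\theta)}{\gamma'(\theta)}\,d\theta.
\]
Such integrals are continuous under uniform convergence of paths with a common Lipschitz constant, since the derivatives then converge weakly in $L^2$.

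\begin{lemma}\label{lem:area}
For every closed Lipschitz path $\gamma$ in $C$, every Lipschitz $W\colon\HH\to\HH$ and every $t\geq0$,
\begin{equation}\label{eq:decay}
\Big|\int_{\varphi_t\circ\gamma}W\Big|\leq e^{-2\alpha t}\lip(W)\diam(\gamma)\len(\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Let $Q:=[0,1]^2$. A Lipschitz map $u\colon Q\to\HH$ is differentiable almost everywhere \cite[Chapter 6]{BL}. We put
\[
\area(u):=\int_Q|\partial_1u\wedge\partial_2u|,\qquad|p\wedge q|:=\big(\|p\|^2\|q\|^2-\ip pq^2\big)^{1/2}.
\]
Let $G\colon\HH\to\HH$ be Lipschitz, and consider an interior point $\zeta$ of $Q$ at which both $u$ and $G\circ u$ are differentiable. There $\|D(G\circ u)v\|\leq\lip(G)\|Du\,v\|$ for all $v\in\mathbb R^2$. Hence there is a linear map $A_G$ from the range of $Du$ into $\HH$ such that
\begin{equation}\label{eq:factor}
D(G\circ u)=A_G\,Du,\qquad\|A_G\|\leq\lip(G).
\end{equation}

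\textit{Step 1.} We claim that, for $h\geq0$,
\begin{equation}\label{eq:onestep}
\area(G_h\circ u)\leq(1-2\alpha h+L^2h^2)\area(u).
\end{equation}
By \eqref{eq:factor}, composition with the nonexpansive map $P_C$ does not increase area. It therefore suffices to consider $u-hF\circ u$. Where $Du$ has rank less than two, so does the derivative of this map. Suppose that $Du$ has rank two at $\zeta$, let $e_1,e_2$ be an orthonormal basis of its range, and put $A:=A_F$. Since $F$ is Lipschitz,
\[
F(u(\zeta)+Du\,v)=Fu(\zeta+v)+o(|v|)=Fu(\zeta)+A\,Du\,v+o(|v|).
\]
Thus $A$ satisfies \eqref{eq:trace}. The area element at $\zeta$ is multiplied by
\[
|(e_1-hAe_1)\wedge(e_2-hAe_2)|\leq\tfrac12\big(\|e_1-hAe_1\|^2+\|e_2-hAe_2\|^2\big)\leq1-2\alpha h+L^2h^2,
\]
which proves \eqref{eq:onestep}.

\textit{Step 2.} Green's formula
\[
\int_{\partial Q}\ip w{du}=\int_Q\big(\ip{\partial_1w}{\partial_2u}-\ip{\partial_2w}{\partial_1u}\big)
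\]
holds for smooth $u,w\colon Q\to\HH$, and extends to Lipschitz maps by mollification. Take $w=W\circ u$. The form $(p,q)\mapsto\ip{A_Wp}q-\ip{A_Wq}p$ is alternating on the range of $Du$, so its absolute value is at most $2\lip(W)|p\wedge q|$. Consequently,
\begin{equation}\label{eq:stokes}
\Big|\int_{u|_{\partial Q}}W\Big|\leq2\lip(W)\area(u).
\end{equation}

\textit{Step 3.} Parametrize $\gamma$ by $[0,1]$ and let $u(s,\theta):=\gamma(0)+s(\gamma(\theta)-\gamma(0))$. This map equals $\gamma$ on one side of $Q$ and is constant on the other three, and $\area(u)\leq\frac12\diam(\gamma)\len(\gamma)$. With $h=t/N$, inequalities \eqref{eq:onestep} and \eqref{eq:stokes} give
\[
\Big|\int_{(G_h)^N\circ\gamma}W\Big|\leq(1-2\alpha h+L^2h^2)^N\lip(W)\diam(\gamma)\len(\gamma).
\]
The paths $(G_h)^N\circ\gamma$ have Lipschitz constants at most $e^{Lt}\lip(\gamma)$, and they converge uniformly to $\varphi_t\circ\gamma$ by Corollary \ref{cor:product}. Letting $N\to\infty$ yields \eqref{eq:decay}.
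\end{proof}

By a \textit{cycle} we mean a closed path $\Gamma$ of the following kind. Given $x_1,\ldots,x_m\in C$ and $\tau_1,\ldots,\tau_m\geq0$, put $y_i:=\varphi_{\tau_i}x_i$ and $x_{m+1}:=x_1$. For $i=1,\ldots,m$ in turn, $\Gamma$ follows the trajectory from $x_i$ to $y_i$ and then the segment $[y_i,x_{i+1}]$.

For $y,x\in C$, let $\Box(y,x)$ be the closed path which runs along $[y,x]$, then along the trajectory from $x$ to $\varphi_1x$, then backwards along $\varphi_1\circ[y,x]$, and finally backwards along the trajectory of $y$ from $\varphi_1y$ to $y$. Put
\[
\omega(y,x):=\diam(\Box(y,x))\cdot\len(\Box(y,x)).
\]
The bound below depends only on the segments of a cycle, however long its trajectory pieces are.

\begin{lemma}\label{lem:cycle}
\begin{enumerate}[(i)]
\item For every cycle $\Gamma$ and every Lipschitz $W$,
\[
\Big|\int_\Gamma W\Big|\leq\frac{\lip(W)}{1-e^{-2\alpha}}\sum_{i=1}^m\omega(y_i,x_{i+1}).
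\]
\item The function $\omega$ is bounded on bounded subsets of $C\times C$. Moreover, for each $R>0$ there is $K$ such that $\omega(y,x)\leq K\varrho^{3/2}$ whenever $x,y\in C$ lie within distance $\varrho\leq1$ of a point $a\in S$ with $\|a\|\leq R$.
\item If a trajectory $\xi$ is bounded, then each of its norm cluster points as $t\to\infty$ belongs to $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $I_n(x)$ be the integral of $W$ along the trajectory of $x$ over the time interval $[n,n+1]$. The $i$th trajectory piece of $\varphi_n\circ\Gamma$ is the trajectory of $x_i$ over $[n,n+\tau_i]$. Replacing $n$ by $n+1$ removes $I_n(x_i)$ from its integral and adds $I_n(y_i)$. After a cyclic shift of the index in $\sum_iI_n(x_i)$, we get
\begin{align*}
\int_{\varphi_n\circ\Gamma}W-\int_{\varphi_{n+1}\circ\Gamma}W
&=\sum_{i=1}^m\Big(\int_{\varphi_n\circ[y_i,x_{i+1}]}W+I_n(x_{i+1})-\int_{\varphi_{n+1}\circ[y_i,x_{i+1}]}W-I_n(y_i)\Big)\\
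&=\sum_{i=1}^m\int_{\varphi_n\circ\Box(y_i,x_{i+1})}W.
\end{align*}
By Lemma \ref{lem:area}, the last sum has absolute value at most $e^{-2\alpha n}\lip(W)\sum_i\omega(y_i,x_{i+1})$, and $\int_{\varphi_n\circ\Gamma}W\to0$. Summing over $n\geq0$ proves (i).

(ii) Boundedness follows from the bounds on $\xi$ and $\xi'$ noted after \eqref{eq:energy} and from $\lip(\varphi_1)\leq e^L$. Now let $x$, $y$ and $a$ be as stated. Since $\varphi_ta=a$, the path $\Box(y,x)$ stays within $e^L\varrho$ of $a$. The segment and its image have length $O(\varrho)$. If $\xi$ is one of the two trajectory pieces, then \eqref{eq:energy} gives
\[
\len(\xi)^2\leq\int_0^1\|\xi'\|^2\,dt=-\ip{Fa}{\xi(1)-\xi(0)}-\int_0^1\ip{F\xi-Fa}{\xi'}\,dt=O(\varrho).
\]
Hence the diameter is $O(\varrho)$ and the length is $O(\varrho^{1/2})$, uniformly for $\|a\|\leq R$.

(iii) Close up $\xi|_{[0,\tau]}$ by one segment and apply (i) with $W=-F$. By \eqref{eq:energy} and (ii), $\int_0^\tau\|\xi'\|^2\,dt$ is bounded independently of $\tau$. Therefore, if $t_j\to\infty$ and $\xi(t_j)\to x$, then for every $t>0$,
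\[
\|\varphi_tx-x\|^2=\lim_j\|\xi(t_j+t)-\xi(t_j)\|^2\leq\lim_j\,t\int_{t_j}^\infty\|\xi'(s)\|^2\,ds=0.
\]
Thus $x\in S$.
\end{proof}

To use the exponent $3/2$, we show that the solution set is at most one-dimensional.

\begin{lemma}\label{lem:cover}
Let $E\subseteq S$ be compact, and let $F$ be Fr\'echet differentiable at all but countably many points of $E$. Then, for every $\eta>0$, the set $E$ can be covered by finitely many open balls with centers in $E$ and radii $\varrho_i$ such that $\sum_i\varrho_i^{3/2}\leq\eta$.
\end{lemma}

\begin{proof}
Let $a\in E$ be a point at which $A:=F'(a)$ exists. There is a unit vector $e$ such that $\ip{Aw}w\geq\alpha\|w\|^2$ for all $w\perp e$. Indeed, if some unit vector $e$ has $\ip{Ae}e<\alpha$, this follows from \eqref{eq:trace}; otherwise any $e$ will do. Decomposing $h=\ip ehe+w$ and using $\alpha\leq L$ and $\|A\|\leq L$, we obtain
\[
\ip{Ah}h\geq\alpha\|h\|^2-4L|\ip eh|\,\|h\|\quad\text{for all }h\in\HH.
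\]
For $a'\in E$, adding the variational inequalities at $a$ and $a'$ gives $\ip{Fa'-Fa}{a'-a}\leq0$. Hence $|\ip e{a'-a}|\geq\frac\alpha{8L}\|a'-a\|$ for all $a'\in E$ sufficiently close to $a$.

Let $\{f_i\}$ be a dense sequence in the closed linear span of $E$, which is separable. Approximating the projection of $e$ onto this span, we see that $a$ belongs to one of the sets
\[
E_{i,n}:=\Big\{a\in E\ \Big|\ |\ip{f_i}{a'-a}|\geq\tfrac\alpha{16L}\|a'-a\|\text{ for all }a'\in E\text{ with }\|a'-a\|<\tfrac1n\Big\}.
\]
Split $E_{i,n}$ into finitely many pieces of diameter less than $1/n$. On each piece the functional $\ip{f_i}\cdot$ is injective and has a Lipschitz inverse.

Treating the exceptional points as singletons, we have written $E$ as a countable union of Lipschitz images of bounded subsets of $\mathbb R$. Each such set is covered by $O(1/\varrho)$ open balls of radius $\varrho$ centered in it, and these contribute $O(\varrho^{1/2})$ to the sum. Choose $\varrho$ so that the $m$th set contributes at most $2^{-m}\eta$, $m\geq1$, and extract a finite subcover.
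\end{proof}

\subsection{Convergence analysis}\label{sec:conv}

From now on the hypotheses of Theorem \ref{th:main} are in force. For $m\leq n$, put $\sigma(m,n):=\sum_{k=m}^{n-1}\lambda_k$.

\begin{lemma}\label{lem:basic}
For all $z\in C$ and $k\geq0$,
\begin{equation}\label{eq:b1}
\|x^{k+1}-z\|\leq\|x^k-\lambda_kFx^k-z\|.
\end{equation}
If $F$ is coercive, then $\{x^k\}$ is bounded. If $\{x^k\}$ is bounded and $M:=\sup_k\|Fx^k\|$, then
\begin{gather}
\|x^{k+1}-z\|^2\leq\|x^k-z\|^2-2\lambda_k\ip{Fx^k}{x^k-z}-\tfrac\varepsilon2r_k^2+2M^2\lambda_k^2,\label{eq:b2}\\
\|x^{k+1}-x^k\|\leq2r_k+3M\lambda_k.\label{eq:b3}
\end{gather}
\end{lemma}

\begin{proof}
Put $w^k:=x^k-\lambda_kFx^k$ and $d_k:=d(w^k,H_k)$. Since $C\subseteq H_k$ and $\alpha_k(2-\alpha_k)\geq\varepsilon$, inequality \eqref{eq:cut2} gives
\[
\|x^{k+1}-z\|^2\leq\|w^k-z\|^2-\varepsilon d_k^2,
\]
and \eqref{eq:b1} follows. We have $d(x^k,H_k)=r_k$, so in the bounded case $|d_k-r_k|\leq M\lambda_k$. Hence $d_k^2\geq\frac12r_k^2-M^2\lambda_k^2$, which yields \eqref{eq:b2}. Also, $\|x^{k+1}-x^k\|\leq2d_k+M\lambda_k$, which yields \eqref{eq:b3}.

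Let $F$ be coercive and fix $z\in C$. Since $F$ grows at most linearly, there are $R,\beta>0$ such that $\|Fx\|^2\leq\beta\ip{Fx}{x-z}$ whenever $\|x-z\|\geq R$. Once $\lambda_k\leq2/\beta$, inequality \eqref{eq:b1} gives $\|x^{k+1}-z\|\leq\|x^k-z\|$ if $\|x^k-z\|\geq R$, and $\|x^{k+1}-z\|\leq R+\frac2\beta(\|Fz\|+LR)$ otherwise. Thus $\{x^k\}$ is bounded.
\end{proof}

The proof of the next lemma uses Edelstein's asymptotic center \cite{Ede}. We select a subsequence with the largest asymptotic radius and follow it backwards in time.

\begin{lemma}\label{lem:compact}
If $\{x^k\}$ is bounded, then each of its subsequences has a further subsequence which converges in norm to a point of $C$.
\end{lemma}

\begin{proof}
Call a sequence of integers $n_j\to\infty$ \textit{settled} if $x^{n_j}\rightharpoonup y$ and $\|x^{n_j}\|^2\to a$ for some $y$ and $a$. Every sequence of integers tending to infinity has a settled subsequence. For a settled sequence and $z\in\HH$,
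\[
\lim_j\|x^{n_j}-z\|^2=a-2\ip yz+\|z\|^2=a-\|y\|^2+\|y-z\|^2.
\]
The minimum of this expression over $z\in C$ is attained at the \textit{center} $c:=P_Cy$. Denoting the minimum by $\Delta(y,a)\geq0$, we have
\begin{equation}\label{eq:center}
\lim_j\|x^{n_j}-z\|^2\geq\Delta(y,a)+\|z-c\|^2\quad\text{for all }z\in C.
\end{equation}

The pairs $(y,a)$ which occur are the weak cluster points of the bounded sequence $(x^k,\|x^k\|^2)$. This sequence lies in a closed ball of a separable closed subspace of $\HH\times\mathbb R$, and such a ball is weakly compact and metrizable. So the pairs form a weakly compact set. The function $\Delta$ is an infimum of weakly continuous functions, hence weakly upper semicontinuous, and it attains a maximum $\Delta^*$ on this set. It suffices to prove that $\Delta^*=0$. Call a settled sequence \textit{extremal} if its value of $\Delta$ is $\Delta^*$.

\textit{Step 1.} Let $\{n_j\}$ be extremal with center $c$. Let $m_j\leq n_j$ be settled with center $c'$ and value $\Delta'$, and let $\sigma(m_j,n_j)$ be bounded. Then $\sum_{k=m_j}^{n_j-1}\lambda_k^2\to0$. Summing \eqref{eq:b2} with $z=c'$ and using \eqref{eq:center}, we obtain
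\begin{equation}\label{eq:key}
\|c-c'\|^2+(\Delta^*-\Delta')+\limsup_j\sum_{k=m_j}^{n_j-1}\Big(\tfrac\varepsilon2r_k^2+2\lambda_k\ip{Fx^k}{x^k-c'}\Big)\leq0.
\end{equation}
The centers form a bounded set, so there is $B>0$ with $|\ip{Fx^k}{x^k-c'}|\leq B$ for all $k$ and all centers $c'$. Consequently, if $\sigma(m_j,n_j)\to0$, then $\{m_j\}$ is extremal, $c'=c$, and $\sum_{k=m_j}^{n_j-1}r_k^2\to0$.

\textit{Step 2.} If $\{n_j\}$ is extremal with center $c$, then $x^{n_j}\rightharpoonup c$. Indeed, fix $l\geq1$. Applying Step 1 along the settled subsequences of $m_j:=n_j-l$, we see that $r_{n_j-l}\to0$. By \eqref{eq:b3}, $x^{n_j-1}$ has the same weak limit $y$ as $x^{n_j}$. Condition \eqref{eq:reg}, applied to an increasing subsequence of $\{n_j-1\}$, gives $y\in C$. Hence $y=c$.

\textit{Step 3.} Suppose that $\Delta^*>0$ and fix an extremal $\{n_j\}$ with center $c$. We claim that there is $\delta>0$ such that, for all large $j$,
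\begin{equation}\label{eq:pos}
\ip{Fx^k}{x^k-c}\geq\delta\quad\text{whenever }k\leq n_j\text{ and }\sigma(k,n_j)\leq\delta.
\end{equation}
Otherwise there are $j_i\to\infty$ and $k_i\leq n_{j_i}$ with $\sigma(k_i,n_{j_i})\to0$ and $\limsup_i\ip{Fx^{k_i}}{x^{k_i}-c}\leq0$. Since $\sum_k\lambda_k=\infty$, we have $k_i\to\infty$, and we may assume that $\{k_i\}$ is settled. By Steps 1 and 2, $x^{k_i}\rightharpoonup c$ and $\|x^{k_i}-c\|^2\to\Delta^*>0$. This contradicts $(S)_+$.

\textit{Step 4.} Choose $\tau\in(0,\delta]$ with $M\sqrt{2B\tau}\leq\delta/2$, and let $m_j$ be the least index with $\sigma(m_j,n_j)\leq\tau$. Then $m_j\to\infty$ and $\sigma(m_j,n_j)\to\tau$. Passing to a subsequence, we may assume that $\{m_j\}$ is settled, with center $c'$. By \eqref{eq:key}, $\|c-c'\|^2\leq2B\tau$. Hence \eqref{eq:pos} gives $\ip{Fx^k}{x^k-c'}\geq\delta/2$ for $m_j\leq k<n_j$ and large $j$. The left-hand side of \eqref{eq:key} is then at least $\delta\tau>0$, a contradiction.
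\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The assertion about coercive $F$ is part of Lemma \ref{lem:basic}. Assume that $\{x^k\}$ is bounded.

\textit{Part (i).} By Lemma \ref{lem:compact}, $\{x^k\}$ is relatively compact, $\Lambda$ is a nonempty compact subset of $C$, and $d(x^k,C)\to0$. By \eqref{eq:b1} with $z=P_Cx^k$,
\[
\|x^{k+1}-x^k\|\leq2d(x^k,C)+M\lambda_k\to0.
\]
A relatively compact sequence with this property has a connected set of cluster points. Furthermore, Lemma \ref{lem:shadow} and \eqref{eq:b1} show that, for $m_j\geq n_j\to\infty$,
\begin{equation}\label{eq:track}
x^{n_j}\to x\ \text{ and }\ \sigma(n_j,m_j)\to t\quad\Longrightarrow\quad x^{m_j}\to\varphi_tx.
\end{equation}
Given $\{n_j\}$ and $t\geq0$, such indices $m_j$ always exist, because $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. Hence $\varphi_t\Lambda\subseteq\Lambda$ for all $t\geq0$. By Lemma \ref{lem:cycle}(iii), every trajectory starting in $\Lambda$ has a cluster point, as $t\to\infty$, in the compact set $E:=\Lambda\cap S$. In particular, $E\neq\emptyset$.

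\textit{Part (ii).} Suppose that there is a point $p\in\Lambda\setminus S$. Put
\[
\delta:=\tfrac12\min\{1,d(p,E)\}>0,\qquad\chi(x):=\max\{0,\delta-\|x-p\|\},\qquad Wx:=-\chi(x)Fx.
\]
The operator $W$ is Lipschitz. By \eqref{eq:energy}, its integral along any piece $\xi$ of a trajectory equals $\int\chi(\xi)\|\xi'\|^2\,dt\geq0$. Let $\beta$ be this integral for the trajectory of $p$ over $[0,1]$. Since $p\notin S$ and $\chi(p)>0$, we have $\beta>0$. We shall construct a cycle through $p$ along which the integral of $W$ is smaller than $\beta$.

Let $0<\eta\leq\delta^{3/2}$. By Lemma \ref{lem:cover}, $E$ is covered by finitely many open balls $B_i$ with centers in $E$ and radii $\varrho_i$ such that $\sum_i\varrho_i^{3/2}\leq\eta$. As $\varrho_i\leq\delta$, the operator $W$ vanishes on each closed ball $\overline B_i$. By the proof of part (i), every trajectory starting in $\Lambda$ lies in some $B_i$ at some time $t\geq1$.

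Write $i\to i'$ if $\varphi_tx\in B_{i'}$ for some $x\in\Lambda\cap\overline B_i$ and $t\geq1$. Let $\mathcal J_0$ be the set of those $i$ for which $\varphi_tp\in B_i$ for some $t\geq1$. Let $\mathcal J\supseteq\mathcal J_0$ be the set of indices which can be reached from $\mathcal J_0$ by following arrows, and put $\mathcal U:=\bigcup_{i\in\mathcal J}B_i$. By construction,
\begin{equation}\label{eq:return}
\text{for each }x\in\{p\}\cup(\Lambda\cap\overline{\mathcal U})\text{ there is }t\geq1\text{ with }\varphi_tx\in\mathcal U.
\end{equation}

Call $k$ a \textit{visit} if $x^k\in\mathcal U$. Since $p\in\Lambda$ and $\mathcal U$ is open, \eqref{eq:track} and \eqref{eq:return} show that there are infinitely many visits. We claim that there is $\tau>0$ such that every sufficiently large visit $k$ is followed by a visit $k'>k$ with $\sigma(k,k')\leq\tau$. If not, there are visits $n_j\to\infty$ such that no visit $k'>n_j$ has $\sigma(n_j,k')\leq j$. We may assume that $x^{n_j}\to x\in\Lambda\cap\overline{\mathcal U}$. Take $t\geq1$ from \eqref{eq:return} and $m_j\geq n_j$ with $\sigma(n_j,m_j)\to t$. By \eqref{eq:track}, for large $j$ the index $m_j$ is a visit, $m_j>n_j$ and $\sigma(n_j,m_j)\leq j$. This contradiction proves the claim.

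Now choose $m_j\to\infty$ with $x^{m_j}\to p$, and let $n_j$ be the last visit not exceeding $m_j$. Then $n_j\to\infty$ and, by the claim, $\sigma(n_j,m_j)\leq\tau$ for large $j$. Along a subsequence, $x^{n_j}\to q\in\Lambda\cap\overline{\mathcal U}$ and $\sigma(n_j,m_j)\to t$. By \eqref{eq:track}, $p=\varphi_tq$.

Choose $i\in\mathcal J$ with $q\in\overline B_i$, and a shortest chain $i_1\to\cdots\to i_m=i$ with $i_1\in\mathcal J_0$. Its indices are distinct. We form a cycle $\Gamma$ from $m$ trajectory pieces. The first starts at $q\in\overline B_{i_m}$, passes through $p$, and ends in $B_{i_1}$ at least one unit of time later. The others realize the arrows $i_l\to i_{l+1}$. The $m$ joining segments lie in $\overline B_{i_1},\ldots,\overline B_{i_m}$, one in each.

The segments contribute nothing to $\int_\Gamma W$. The first trajectory piece contributes at least $\beta$, and the others contribute nonnegative amounts. Lemma \ref{lem:cycle}, with $R:=1+\max_{a\in E}\|a\|$, therefore gives
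\[
\beta\leq\int_\Gamma W\leq\frac{K\lip(W)}{1-e^{-2\alpha}}\sum_{l=1}^m\varrho_{i_l}^{3/2}\leq\frac{K\lip(W)}{1-e^{-2\alpha}}\,\eta.
\]
Since $\beta$, $K$ and $W$ do not depend on $\eta$, this is impossible for small $\eta$. Hence $\Lambda\subseteq S$, and $d(x^k,S)\to0$ by relative compactness.

\textit{Part (iii).} If $S$ is countable, the hypothesis of (ii) holds trivially. Then $\Lambda$ is a nonempty, countable and connected subset of $S$, so it is a single point. Being relatively compact, $\{x^k\}$ converges to this point in norm.
\end{proof}

\begin{remark}[Hybrid steepest descent method]
The proof uses the method only through \eqref{eq:reg} and \eqref{eq:b1}--\eqref{eq:b3}. It therefore also covers the iteration $z^{k+1}:=U_kz^k-\lambda_kFU_kz^k$, where each $U_k$ is $\rho$-strongly quasi-nonexpansive, $\rho>0$ and $C\subseteq\fix U_k$. Indeed, $x^k:=U_kz^k$ and $r_k:=\|U_{k+1}z^{k+1}-z^{k+1}\|$ satisfy \eqref{eq:b1}--\eqref{eq:b3} with $\rho$ in place of $\varepsilon/2$, and $z^{k+1}-x^k\to0$ in the bounded case. For $U_k=P_C$, condition \eqref{eq:reg} is automatic, and we obtain Theorem \ref{th:main} for the gradient projection method with null, non-summable step sizes.
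\end{remark}

\section{VIs over the common fixed point set}\label{sec:cfp}

Let $C=\bigcap_{i\in I}\fix U_i\neq\emptyset$, where $I$ is countable and each $U_i$ is a cutter. In \cite[Theorem 4.1]{GRZ}, the set $I$ is finite, $F$ is strongly monotone, and both the operators $U_i$ and the family of their fixed point sets are boundedly regular. In the next theorem, weak regularity of the operators suffices and no regularity of the family of sets is needed.

\begin{theorem}
Let $F$ and $\{\lambda_k\}$ be as in Theorem \ref{th:main}, and let each $U_i$ be weakly regular. Let $I_k\subseteq I$ be nonempty ordered blocks of uniformly bounded size. Assume that for each $i\in I$ there is $s_i$ such that $i$ belongs to at least one of any $s_i$ consecutive blocks. Let $\{x^k\}$ be generated by \eqref{eq:OAM}--\eqref{eq:Hk} with
\[
T_k:=\sum_{i\in I_k}\nu_i^kU_i\qquad\text{or}\qquad T_k:=\frac12\Big(\id+\prod_{i\in I_k}U_i\Big),
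\]
where $\nu_i^k\geq\varepsilon$ and $\sum_{i\in I_k}\nu_i^k=1$. If $\{x^k\}$ is bounded, in particular if $F$ is coercive, then assertions (i)--(iii) of Theorem \ref{th:main} hold.
\end{theorem}

\begin{proof}
Each $T_k$ is a cutter with $C\subseteq\fix T_k$; see \cite[proof of Theorem 4.1]{GRZ}. It remains to verify \eqref{eq:reg}. Fix $z\in C$ and let $R:=\sup_k\|x^k-z\|$. For a convex combination, \eqref{eq:cut1} gives
\begin{equation}\label{eq:sim}
\varepsilon\sum_{i\in I_k}\|U_ix^k-x^k\|^2\leq\ip{x^k-T_kx^k}{x^k-z}\leq Rr_k.
\end{equation}
For a product, let $y_0^k=x^k,y_1^k,\ldots,y_{|I_k|}^k$ be the points obtained by applying the factors one at a time. By \eqref{eq:cut2} with $a=1$, and since $\|y_{|I_k|}^k-x^k\|=2r_k$,
\begin{equation}\label{eq:comp}
\sum_{l=1}^{|I_k|}\|y_l^k-y_{l-1}^k\|^2\leq\|x^k-z\|^2-\|y_{|I_k|}^k-z\|^2\leq4Rr_k.
\end{equation}

Suppose that $x^{n_j}\rightharpoonup y$ and $r_{n_j-l}\to0$ for each $l$. Fix $i\in I$ and, for large $j$, choose $k_j\in(n_j-s_i,n_j]$ with $i\in I_{k_j}$. Then $r_{k_j}\to0$, and $x^{k_j}-x^{n_j}\to0$ by \eqref{eq:b3}. Let $v^j$ be the point to which $U_i$ is applied in step $k_j$. By \eqref{eq:sim} or \eqref{eq:comp}, and the bound on the block sizes, $v^j-x^{k_j}\to0$ and $U_iv^j-v^j\to0$. Thus $v^j\rightharpoonup y$, and weak regularity gives $y\in\fix U_i$. As $i$ was arbitrary, $y\in C$.
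\end{proof}

\section{Examples and counterexamples}\label{sec:ex}

The first example satisfies our hypotheses but lies outside the classes discussed in the Introduction.

\begin{example}[No Minty solution]
Let $\HH$ have even or infinite dimension, let $J$ be a linear isometry with $J^*=-J$, and let $\|e\|=1$. Put
\[
Fx:=3x+Jx-5\tanh(\ip ex)\,e.
\]
This operator is smooth, Lipschitz continuous and coercive. It satisfies \eqref{eq:garding} with $\mu=3$, $\kappa_1=5$ and $\kappa_2=0$. Hence Theorem \ref{th:main}(ii) and Corollary \ref{cor:generic} apply for every $C$.

The operator $F$ is not a gradient, because $F'$ is not symmetric. It is not quasimonotone, because $\ip{F(te)}e=3t-5\tanh t$ changes sign from positive to negative at $t=0$.

The zeros of $F$ are the points $\frac12\tanh(s)(3e-Je)$, where $s$ is one of the three roots of $s=\frac32\tanh s$. These roots are simple, so $F'$ is invertible at each zero. Suppose that the zeros lie in the interior of $C$. Given any $y\in C$, choose a zero $a\neq y$. By the inverse function theorem, for small $t>0$ there are $x_t\in C$ with $x_t\to a$ and $Fx_t=t(y-a)$. Then
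\[
\ip{Fx_t}{x_t-y}=-t\|y-a\|^2+o(t),\qquad\|Fx_t\|^2=O(t^2).
\]
So there are no $y\in C$ and $\rho\geq0$ such that $\ip{Fx}{x-y}\geq-\rho\|Fx\|^2$ on the interior of $C$. Both the Minty condition and the weak Minty condition fail.
\end{example}

\begin{example}[Circles cannot be replaced by spheres]
Let $\HH=\mathbb R^3$, $Fx:=(-x_2,x_1,x_3)$, and let $C$ be the closed unit ball. Then $\ip{Fh}h=h_3^2$. Thus \eqref{eq:mean} holds with $\alpha=0$, and its analogue for averages over two-dimensional spheres holds with $\alpha=1/3$. A solution satisfies $Fx=-\nu x$ for some $\nu\geq0$, so $S=\{0\}$.

Take $T_k=P_C$, $\alpha_k=1$, $x^0=(1,0,0)$ and any null, non-summable $\{\lambda_k\}$. By induction, $x^k_3=0$, $\|x^k\|\geq1$ and
\[
x^{k+1}=\frac{x^k}{\|x^k\|}-\lambda_kFx^k,\qquad\|x^{k+1}\|^2=1+\lambda_k^2\|x^k\|^2.
\]
Hence $\|x^k\|\to1$, and no cluster point is a solution. Theorem \ref{th:main} therefore fails if $\alpha=0$ is allowed, and it also fails if circles are replaced by spheres.
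\end{example}

\begin{example}[An arc of solutions]
In part (ii) of Theorem \ref{th:main} the sequence itself need not converge. In $\mathbb R^2$, let $F:=\id-P_{[-2,2]\times\{0\}}$ and $C:=[-1,1]\times\{1\}$. Then $F$ is Lipschitz continuous and coercive, $\operatorname{div}F\geq1$ almost everywhere, and $Fx=(0,x_2)$ for $|x_1|<2$. Thus $S=C$ and $F$ is smooth near $S$.

For $n\geq1$, let $p_n:=((-1)^n,1-2^{-n})$ and let $D_n$ be the convex hull of $C\cup\{p_n\}$. The only solution of VI($F$, $D_n$) is $p_n$. Fix any admissible $\{\lambda_k\}$ and $\{\alpha_k\}$, and use $T_k=P_{D_n}$ during the $n$th of a sequence of consecutive nonempty blocks of indices. By Theorem \ref{th:main}(iii) applied to $D_n$, this block can be ended at an iterate within $2^{-n}$ of $p_n$. During the block, $C\subseteq\fix T_k$ and $d(x^k,C)\leq r_k+2^{-n}$. Hence even \eqref{eq:oldreg} holds, with $s=1$. Yet both $(1,1)$ and $(-1,1)$ are cluster points.
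\end{example}

We do not know whether the differentiability assumption in Theorem \ref{th:main}(ii) can be dropped when $S$ is uncountable. It is used only in Lemma \ref{lem:cover}.

\begin{thebibliography}{99}

\bibitem{AK} K. Aoyama and F. Kohsaka. Viscosity approximation process for a sequence of quasinonexpansive mappings. {\em Fixed Point Theory Appl.}, 2014:17, 2014.

\bibitem{BI} J.~Y. Bello Cruz and A.~N. Iusem. Convergence of direct methods for paramonotone variational inequalities. {\em Comput. Optim. Appl.}, 46:247--263, 2010.

\bibitem{Ben} M. Bena\"im. Dynamics of stochastic approximation algorithms. In {\em S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, pages 1--68. Springer, 1999.

\bibitem{BH} M. Bena\"im and M.~W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. {\em J. Dynam. Differential Equations}, 8:141--176, 1996.

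\bibitem{BL} Y. Benyamini and J. Lindenstrauss. {\em Geometric Nonlinear Functional Analysis, Vol. 1}. Amer. Math. Soc., 2000.

\bibitem{Bre} H. Brezis. {\em Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{Bro} F.~E. Browder. Fixed point theory and nonlinear problems. {\em Bull. Amer. Math. Soc. (N.S.)}, 9:1--39, 1983.

\bibitem{Ceg12} A. Cegielski. {\em Iterative Methods for Fixed Point Problems in Hilbert Spaces}. Lecture Notes in Math. 2057. Springer, 2012.

\bibitem{Ceg15} A. Cegielski. Application of quasi-nonexpansive operators to an iterative method for variational inequality. {\em SIAM J. Optim.}, 25:2165--2181, 2015.

\bibitem{CGRZ} A. Cegielski, A. Gibali, S. Reich and R. Zalas. Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem. arXiv:1908.07398, 2019.

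\bibitem{CRZ} A. Cegielski, S. Reich and R. Zalas. Regular sequences of quasi-nonexpansive operators and their applications. {\em SIAM J. Optim.}, 28:1508--1532, 2018.

\bibitem{DDJ} J. Diakonikolas, C. Daskalakis and M.~I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. In {\em Proceedings of AISTATS}, 2021.

\bibitem{DM} R. D\'iaz Mill\'an. A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640, 2026.

\bibitem{DN} P. Dupuis and A. Nagurney. Dynamical systems and variational inequalities. {\em Ann. Oper. Res.}, 44:9--42, 1993.

\bibitem{Ede} M. Edelstein. The construction of an asymptotic center with a fixed-point property. {\em Bull. Amer. Math. Soc.}, 78:206--208, 1972.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy. {\em Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{Fuk} M. Fukushima. A relaxed projection method for variational inequalities. {\em Math. Programming}, 35:58--70, 1986.

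\bibitem{GRZ} A. Gibali, S. Reich and R. Zalas. Outer approximation methods for solving variational inequalities in Hilbert space. {\em Optimization}, 66:417--437, 2017. arXiv:1702.00812.

\bibitem{HL} F.~R. Harvey and H.~B. Lawson, Jr. $p$-convexity, $p$-plurisubharmonicity and the Levi problem. {\em Indiana Univ. Math. J.}, 62:149--169, 2013.

\bibitem{LM} M.~Y. Li and J.~S. Muldowney. On R.~A. Smith's autonomous convergence theorem. {\em Rocky Mountain J. Math.}, 25:365--379, 1995.

\bibitem{OY} N. Ogura and I. Yamada. Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping. {\em Numer. Funct. Anal. Optim.}, 24:129--135, 2003.

\bibitem{Smi} R.~A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. {\em Proc. Roy. Soc. Edinburgh Sect. A}, 104:235--259, 1986.

\bibitem{YH} M. Ye and Y. He. A double projection method for solving variational inequalities without monotonicity. {\em Comput. Optim. Appl.}, 60:141--150, 2015.

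\end{thebibliography}

\end{document}
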